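# A Direct Proof of Termination and Dissipation for Simultaneous, Inelastic Impacts with Pointed Friction Cones

Claude

*Autonomous unpublished manuscript*

## Abstract

When a robot strikes its surroundings at several points at once, the result depends on an impulse ordering that is rarely known. Halm and Posa model these events with a differential inclusion that admits every ordering. Assuming a pointed friction cone, they prove that all solutions dissipate energy at a common aggregate rate and finish the impact within an impulse proportional to the initial speed. Their proof takes limits of solutions and gives no explicit rate. We prove both conclusions under the same assumption, uniformly over compact sets of configurations, by estimating a single trajectory. Termination follows from the triangle inequality, with a sharp constant. Aggregate dissipation follows from the pigeonhole principle and one integration, with an explicit quadratic rate. We also show directly that time advances in the associated continuous-time model, provided the cone is pointed and the non-contact forces are locally bounded.

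## 1 Introduction

A foot landing flat, or a box pushed into a corner, loads several contacts within one very short event. The rates at which these contacts accumulate impulse depend on material details that rigid-body models omit. A model that allows all such rates avoids guessing them, but it is only useful if no choice of rates can prolong the impact forever.

The method of Routh (1891) resolves one frictional impact by integrating the velocity with respect to normal impulse. Posa et al. (2016) proposed an extension to several contacts with arbitrary relative rates, and Halm and Posa (2019) proved termination by induction on the contacts. Halm and Posa (2024) then gave a shorter analysis for pointed friction cones. Its main result, which is our subject, is their Aggregate Dissipation theorem together with the Finite Termination proposition derived from it.

That proof has five stages:

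1. The solution set is shown to be closed under uniform limits.
2. Solutions with constant energy are shown to be constant.
3. The Arzelà–Ascoli theorem yields a dissipation rate, by contradiction.
4. Rescaling solutions and summing a geometric series turns this rate into a duration bound.
5. An auxiliary differential inclusion makes the rate uniform in the configuration.

We need none of these stages. Pointedness makes the velocity leave its initial value at a linear rate, while dissipation confines it to a ball, so the impact must end. To bound the energy lost, we choose a duration over which every contact is either initially very slow or fast throughout. The slow contacts cannot account for the change in velocity, and the fast ones dissipate energy whenever they act.

Both arguments have precedents. Playing linear progress against a bound on the norm is the idea of the perceptron convergence proof (Novikoff 1962). Stewart (1998) combines pointedness with energy estimates to bound contact impulses, and Halm and Posa (2024) themselves use this idea for their discrete algorithm, though not for their differential inclusion. Our dissipation proof is a quantitative version of their Strong Dissipation lemma, which separates resting from moving contacts and expands the squared change in velocity. The added step is to replace "resting" by a threshold found by pigeonholing over scales, a standard device in analysis. This is what removes the limits. A related principle, that small energy loss forces small displacement, is known for products of projections onto finitely many lines (Kirchheim et al. 2009).

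All of our results assume pointedness, in the form of Assumption 1 below. We do not treat the weaker non-jamming hypothesis of the 2019 conference paper. The contributions are as follows:

- In Section 3, we prove finite termination (Theorem 1) and aggregate dissipation (Theorem 2), with explicit constants that are uniform over compact sets of configurations. Examples show that the constant in the first and the quadratic order in the second cannot be improved in general.
- In Section 4, we give a direct proof of time advancement for locally bounded non-contact forces (Theorem 3), the result to which Halm and Posa (2024) apply aggregate dissipation.

The proof of the main result is contained in Section 3.2 and Appendix B, and uses no lemma from earlier work.

## 2 Background

We recall the model of Halm and Posa (2024) and the property to be proved. Closure and convex hull are written $\operatorname{cl}$ and $\operatorname{co}$.

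### 2.1 Rigid Bodies with Friction

A system has configuration $q$, generalized velocity $v$, and mass matrix $M(q)\succ0$. We write

$$\langle x,y\rangle_M=x^TMy,\qquad \|x\|_M^2=\langle x,x\rangle_M,\qquad K=\tfrac12\|v\|_M^2 .$$

Each contact $i\in\{1,\dots,m\}$ has a signed distance $\phi_i(q)$, a friction coefficient $\mu_i\ge0$, a one-row normal Jacobian $J_{n,i}(q)$, and a two-row tangential Jacobian $J_{t,i}(q)$. The functions $M$, $\phi_i$, $J_{n,i}$ and $J_{t,i}$ are continuous, and we omit the argument $q$ when it is fixed.

The active contacts are $I_A(q)=\{i:\phi_i(q)\le0\}$, and $\mathcal Q_A$ is the set of configurations with at least one active contact. The colliding and separating velocities are

$$
\begin{aligned}
\mathcal C(q)&=\{v: J_{n,i}v<0\text{ for some }i\in I_A(q)\},\\
\mathcal S(q)&=\{v: J_{n,i}v>0\text{ for all }i\in I_A(q)\}.
\end{aligned}
$$

These sets are open and disjoint, so $\operatorname{cl}\mathcal C(q)$ does not meet $\mathcal S(q)$.

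A vector $\lambda$ of normal forces $\lambda_{n,i}$ and friction forces $\lambda_{t,i}$ is *admissible* at $q$ if it vanishes at inactive contacts and satisfies $\lambda_{n,i}\ge0$ and $\|\lambda_{t,i}\|_2\le\mu_i\lambda_{n,i}$. Its generalized force is

$$J^T\lambda=\sum_i\big(J_{n,i}^T\lambda_{n,i}+J_{t,i}^T\lambda_{t,i}\big).$$

**Assumption 1 (Pointed Friction Cone).** *For each $q$ there is $p(q)>0$ such that $\|J^T\lambda\|_2\ge p(q)\|\lambda\|_2$ for all $\lambda$ admissible at $q$.*

This is the second of the two inequalities in the pointedness assumption of Halm and Posa (2024). We do not use the first (see Appendix A.3).

### 2.2 Simultaneous Impact Model

Let $\operatorname{Unit}(y)$ be $\{y/\|y\|_2\}$ for $y\ne0$, and the closed unit disc for $y=0$. Per unit normal force, Coulomb's law allows contact $i$ to exert any generalized force in the convex set

$$F_i(q,v)=J_{n,i}^T-\mu_iJ_{t,i}^T\operatorname{Unit}(J_{t,i}v).$$

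During an impact, $q\in\mathcal Q_A$ is fixed, and the velocity evolves with the total normal impulse $s$ according to the differential inclusion (DI)

$$\dot v\in D_q(v)=M^{-1}\operatorname{co}\bigcup_{i\in I_q(v)}F_i(q,v).\tag{1}$$

For $v\in\operatorname{cl}\mathcal C(q)$, the set $I_q(v)$ consists of the active contacts with $J_{n,i}v\le0$. For other $v$, it consists of the active contacts that minimize $J_{n,i}v$. A solution is an absolutely continuous function that satisfies (1) almost everywhere (a.e.). The impact ends when $v\notin\mathcal C(q)$.

**Definition 1.** An *impact trajectory* of duration $s$ at $q$ is a solution of (1) on $[0,s]$ that stays in $\operatorname{cl}\mathcal C(q)$.

**Definition 2 (Halm and Posa 2024).** Let $\alpha:[0,\infty)\to[0,1]$ vanish exactly at $0$. The DI (1) is *$\alpha(s)$-dissipative* if, for every $s>0$, each impact trajectory of duration $s$ with $\|v(0)\|_M=1$ has $\|v(s)\|_M\le1-\alpha(s)$.

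## 3 Analysis of Simultaneous Impacts

### 3.1 Motivating Examples

Two frictionless systems with $M=I_2$ indicate what can be proved. Details are in Appendix A.

In the first, the velocity passes through $m$ contacts in sequence and traces a polygon close to a semicircle. For large $m$, the velocity nearly reverses while almost no energy is lost. The duration of an impact is therefore better measured by displacement in velocity space than by dissipation.

In the second, a single contact closes with normal speed $s$. The impact has duration $s$ and dissipates $s^2/2$, so a general bound on the energy lost can be at best quadratic for small $s$.

### 3.2 Rates and Contact Speeds

Let $\Lambda(q)$ be the set of admissible $\lambda$ with $\sum_i\lambda_{n,i}=1$, and let

$$H(q)=M^{-1}J^T\Lambda(q).$$

Both sets are compact and convex.

Fix a non-empty compact set $\mathcal Q\subseteq\mathcal Q_A$, which may be a single configuration. The pairs $(q,\lambda)$ with $q\in\mathcal Q$ and $\lambda\in\Lambda(q)$ form a compact set, since vanishing at inactive contacts amounts to the closed conditions $\lambda_{n,i}\phi_i(q)\le0$. On this set $\|M^{-1}J^T\lambda\|_M$ is continuous, and it is positive by Assumption 1. Let $\rho$ and $R$ be its minimum and maximum, so that

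$$0<\rho\le\|h\|_M\le R\qquad\text{for all }q\in\mathcal Q,\ h\in H(q).\tag{2}$$

We measure the speed of an active contact by the seminorm

$$P_i(x)=|J_{n,i}x|+\mu_i\|J_{t,i}x\|_2 .$$

This is the maximum of $|\langle x,h\rangle_M|$ over those $h\in H(q)$ produced by contact $i$ alone. Hence

$$P_i(x)\le R\|x\|_M.\tag{3}$$

Now let $v\notin\mathcal S(q)$ and $h\in D_q(v)$. By (1), $h=M^{-1}J^T\lambda$ for some $\lambda\in\Lambda(q)$ with $\lambda_{n,i}J_{n,i}v\le0$ and $\lambda_{t,i}\in-\mu_i\lambda_{n,i}\operatorname{Unit}(J_{t,i}v)$. Thus $h\in H(q)$ and, summing over active contacts,

$$\langle v,h\rangle_M=-\sum_i\lambda_{n,i}P_i(v),\qquad |\langle x,h\rangle_M|\le\sum_i\lambda_{n,i}P_i(x)\quad\text{for all }x.\tag{4}$$

In particular, $\dot K=\langle v,\dot v\rangle_M\le0$ a.e. along an impact trajectory.

Finally, along an impact trajectory, $(v(\sigma)-v(0))/\sigma$ is the average of $\dot v$ over $[0,\sigma]$. It therefore lies in the closed convex set $H(q)$, and (2) gives

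$$\rho\sigma\le\|v(\sigma)-v(0)\|_M\le R\sigma.\tag{5}$$

### 3.3 Properties

#### 3.3.1 Linear Impact Termination

The displacement in (5) cannot exceed the diameter of the initial energy ball, and this bounds the duration:

**Theorem 1 (Finite Termination (Appendix B.1)).** *Let Assumption 1 hold, let $\mathcal Q\subseteq\mathcal Q_A$ be non-empty and compact, and take $\rho$ from (2). Every impact trajectory at any $q\in\mathcal Q$ has duration*

$$s\le\frac{2}{\rho}\,\|v(0)\|_M .$$

The first example shows that $2$ cannot be replaced by a smaller universal constant. For a single configuration, $\rho$ is the distance from the origin to $H(q)$ in the norm $\|\cdot\|_M$, and can be computed by a second-order cone program.

#### 3.3.2 Energy Dissipation

Theorem 1 does not say how much energy is lost, whereas Definition 2 requires a definite loss over every duration, however short. By (4), dissipation is slow only when the contacts carrying the load are slow. The next result shows that the load cannot stay on such contacts for long:

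**Theorem 2 (Uniform Aggregate Dissipation (Appendix B.2)).** *Let Assumption 1 hold, let $\mathcal Q\subseteq\mathcal Q_A$ be non-empty and compact, and take $\rho,R$ from (2). Set*

$$\theta=\frac{\rho^2}{8R^2},\qquad c=\frac{\rho^2}{4}\,\theta^{2m}.$$

*Every impact trajectory of duration $s$ at any $q\in\mathcal Q$ satisfies*

$$K(0)-K(s)\ge cs^2.\tag{6}$$

*Consequently, (1) is $\alpha(s)$-dissipative at every $q\in\mathcal Q$, with the single rate $\alpha(s)=\min(1,cs^2)$.*

With $\mathcal Q=\{q\}$, Theorems 1 and 2 give the Finite Termination proposition and the Aggregate Dissipation theorem of Halm and Posa (2024). General $\mathcal Q$ gives their Uniform Aggregate Dissipation corollary, and (6) applied to subintervals gives their Strict Dissipation corollary.

## 4 Continuous-Time Dynamics Model

### 4.1 Model Construction

Halm and Posa (2024) join impacts to smooth motion through the augmented state $\bar x=[q;v;t]$. Let $\Gamma(q)$ be the continuous matrix that maps generalized velocities to configuration rates. Let $F_s(\bar x)$ be the non-empty convex set of non-contact forces, which we assume, as they do, to be bounded on compact sets of states.

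Their DI prescribes the contact-free dynamics $[\Gamma v;\,M^{-1}F_s;\,1]$ when $v\in\mathcal S(q)$. Elsewhere, its values lie in the convex hull of these dynamics and the impact dynamics $[0;\,D_q(v);\,0]$. Each of its solutions therefore satisfies, a.e.,

$$\dot q=\dot t\,\Gamma v,\qquad \dot v=\dot t\,a+(1-\dot t)\,h,\qquad 0\le\dot t\le1,\tag{7}$$

where $a\in M^{-1}F_s(\bar x)$, and where $v\notin\mathcal S(q)$ and $h\in D_q(v)$ whenever $\dot t<1$.

### 4.2 Time Advancement

If time barely advances, then (7) is a small perturbation of an impact. The reasoning behind Theorem 1 tolerates such a perturbation:

**Theorem 3 (Time Advancement (Appendix C)).** *Let Assumption 1 hold, let $F_s$ be bounded on compact sets, and let $\bar{\mathcal X}$ be a compact set of states. There are $s^*,t^*>0$ such that every solution of (7) on $[0,s_f]$ with $\bar x(0)\in\bar{\mathcal X}$ and $s_f\ge s^*$ has $t(s_f)-t(0)>t^*$.*

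Theorems 1–3 are statements about all solutions. Existence of solutions is a separate matter, which Halm and Posa (2024) treat with the theory of Aubin and Cellina (1984) and which our proofs do not use.

## 5 Conclusion

For pointed friction cones, termination and aggregate dissipation of the set-valued Routh model follow from the power relations (4) and the displacement bound (5). The proofs use no regularity or compactness of the solution set, and their constants depend only on $\rho$, $R$ and $m$.

The coefficient $c$ decays exponentially in $m$, and we do not claim that this dependence is optimal. Determining the true dependence, and extending the estimates to impacts with restitution, are natural next questions.

## References

Aubin JP and Cellina A (1984) *Differential Inclusions: Set-Valued Maps and Viability Theory*. Springer.

Halm M and Posa M (2019) Modeling and analysis of non-unique behaviors in multiple frictional impacts. In: *Robotics: Science and Systems XV*. arXiv:1902.01462.

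Halm M and Posa M (2024) Set-valued rigid-body dynamics for simultaneous, inelastic, frictional impacts. *The International Journal of Robotics Research*. arXiv:2103.15714, first posted March 2021.

Kirchheim B, Kopecká E and Müller S (2009) Do projections stay close together? *Journal of Mathematical Analysis and Applications* 350: 859–871.

Novikoff ABJ (1962) On convergence proofs on perceptrons. In: *Proceedings of the Symposium on the Mathematical Theory of Automata* 12: 615–622.

Posa M, Tobenkin M and Tedrake R (2016) Stability analysis and control of rigid-body systems with impacts and friction. *IEEE Transactions on Automatic Control* 61(6): 1423–1437.

Routh EJ (1891) *Dynamics of a System of Rigid Bodies*. Macmillan.

Stewart DE (1998) Convergence of a time-stepping scheme for rigid-body dynamics and resolution of Painlevé's problem. *Archive for Rational Mechanics and Analysis* 145: 215–260.

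## Appendix A: Example Details

In each example $M=I_2$, the configuration is fixed, and all contacts are active.

### A.1 Sequential contacts

Let $m\ge2$ and $\beta=\pi/(m+1)$, and take frictionless contacts $J_{n,k}=(\cot k\beta,\,1)$ for $k=1,\dots,m$. Then $H$ is a horizontal segment centered at $(0,1)$, so $\rho=1$. Define

$$v_k=(\cos\beta)^k\,(\sin k\beta,\,-\cos k\beta)^T,\qquad k=0,\dots,m.$$

For $k\ge1$, direct calculation gives

$$v_k-v_{k-1}=(\cos\beta)^{k-1}\sin\beta\,\sin k\beta\;J_{n,k}^T,\qquad J_{n,k}v_k=0 .$$

Thus contact $k$ carries $v_{k-1}$ to $v_k$ with $J_{n,k}v\le0$, and the polygon through these points is an impact trajectory. Its second coordinate increases at unit rate, so its duration is $1+(\cos\beta)^{m+1}$. As $m\to\infty$, this tends to $2=2\|v_0\|_2/\rho$, while $\|v_m\|_2\to1$.

### A.2 A single contact

Take one frictionless contact with $J_n=(0,1)$, and let $0<s\le1$. Then $v(\sigma)=(\sqrt{1-s^2},\,\sigma-s)^T$ is an impact trajectory of duration $s$ with unit initial speed, and it dissipates $s^2/2$. Every valid rate for this system has $\alpha(s)\le1-\sqrt{1-s^2}\le s^2$.

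### A.3 The form of the pointedness assumption

The first inequality in the assumption of Halm and Posa (2024) asks for a vector $d$ with $d\cdot J^T\lambda\ge\|J^T\lambda\|_2$ for all admissible $\lambda$. They present the second as a consequence of it. The second must in fact be kept as part of the hypothesis, because one contact's friction can cancel its own normal force.

For example, let $J_{n,1}=(1,0)$ and $\mu_1=1$, and let $J_{t,1}$ have rows $(1,0)$ and $(0,0)$. Let $J_{n,2}=(0,1)$ and $J_{t,2}=0$. The generalized forces fill the non-negative quadrant, so $d=(1,1)$ satisfies the first inequality. Yet $0\in D_q(v)$ at the colliding velocity $v=(0,-1)^T$, and this constant solution never terminates.

## Appendix B: Impact Model Proofs

### B.1 Proof of Theorem 1

By (5), and because $K$ is non-increasing,

$$\rho s\le\|v(s)-v(0)\|_M\le\|v(s)\|_M+\|v(0)\|_M\le2\|v(0)\|_M.\qquad\square$$

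### B.2 Proof of Theorem 2

Let $s>0$, and write $a_i=P_i(v(0))$ for each active contact. As $\theta<1$, the $m+1$ intervals

$$\big(2R^2\theta^{k+1}s,\ 2R^2\theta^ks\big],\qquad k=0,\dots,m,$$

are disjoint, so one of them contains no $a_i$. For that $k$, set $\tau=\theta^ks\in[\theta^ms,s]$.

Each active contact now has either $a_i\le2R^2\theta\tau=\rho^2\tau/4$ or $a_i>2R^2\tau$. In the latter case, (3) and (5) give $P_i(v(\sigma))\ge a_i-R^2\tau\ge a_i/2$ for $\sigma\in[0,\tau]$. In both cases,

$$a_i\le\frac{\rho^2\tau}{4}+2P_i(v(\sigma))\qquad\text{for all }\sigma\in[0,\tau].\tag{8}$$

At almost every $\sigma\in[0,\tau]$, apply (4) with $h=\dot v(\sigma)$ and $x=v(0)$. The weights $\lambda_{n,i}$ sum to one and $\sum_i\lambda_{n,i}P_i(v)=-\dot K$, so (8) yields

$$\frac{d}{d\sigma}\,\frac12\|v-v(0)\|_M^2=\dot K-\langle v(0),\dot v\rangle_M\le\dot K+\sum_i\lambda_{n,i}a_i\le\frac{\rho^2\tau}{4}-\dot K .$$

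Integrate the two outer expressions over $[0,\tau]$ and use (5):

$$\frac{\rho^2\tau^2}{2}\le\frac{\rho^2\tau^2}{4}+K(0)-K(\tau).$$

Since $K(s)\le K(\tau)$, we obtain $K(0)-K(s)\ge\rho^2\tau^2/4\ge cs^2$, which is (6). If $\|v(0)\|_M=1$, then

$$1-\|v(s)\|_M\ge\tfrac12\big(1-\|v(s)\|_M^2\big)\ge cs^2\ge\alpha(s).\qquad\square$$

## Appendix C: Proof of Theorem 3

It suffices to find $s^*$ and $t^*$ that work for all initial states in a neighborhood of an arbitrary state $[\hat q;\hat v;\hat t]$. Finitely many such neighborhoods cover $\bar{\mathcal X}$, and since $t$ is non-decreasing, we may take the largest $s^*$ and the smallest $t^*$. In this proof, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to the fixed matrix $\hat M=M(\hat q)$.

The set $H(\hat q)$ is compact and convex, possibly empty, and omits $0$ by Assumption 1. Hence some vector $e$ satisfies $\langle e,h\rangle>1$ for all $h\in H(\hat q)$. Set

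$$V=\sqrt{\|\hat v\|^2+5},\qquad s^*=2\|e\|V+2 .$$

For $q$ near $\hat q$ we have $I_A(q)\subseteq I_A(\hat q)$, so $\Lambda(q)$ lies in the compact set $\Lambda(\hat q)$. By continuity of $M$ and $J$, there is $r\in(0,1]$ such that

$$\langle e,h\rangle\ge1,\qquad v^T\big(\hat M-M(q)\big)h\le\frac1{s^*}\tag{9}$$

whenever $\|q-\hat q\|_2\le2r$, $\|v\|\le V$ and $h\in H(q)$.

Let $\mathcal B$ be the compact set of states with $\|q-\hat q\|_2\le2r$, $\|v\|\le V$ and $|t-\hat t|\le2$. The terms $\Gamma v$ and $a$ in (7) are bounded on $\mathcal B$. Whenever $\dot t<1$, we also have $h\in H(q)$ and $v^TM(q)h\le0$ by (4). Together with (9), this gives a constant $L\ge1$ such that every solution satisfies, a.e. while in $\mathcal B$,

$$\|\dot q\|_2\le L\dot t,\qquad \frac{d}{ds}\frac{\|v\|^2}{2}\le\frac1{s^*}+L\dot t,\qquad \frac{d}{ds}\langle e,v\rangle\ge1-L\dot t .\tag{10}$$

Set $t^*=r/L$, and consider a solution that starts in the neighborhood

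$$\|q-\hat q\|_2<r,\qquad \|v\|^2<\|\hat v\|^2+1,\qquad |t-\hat t|<1 .$$

Suppose that $t(s^*)-t(0)\le t^*$. For as long as $s\le s^*$ and the solution has stayed in $\mathcal B$, this supposition and the first two bounds in (10) give

$$\|q-\hat q\|_2<2r,\qquad \|v\|^2<\|\hat v\|^2+3+2r\le V^2,\qquad |t-\hat t|<2 .$$

The solution therefore never reaches the boundary of $\mathcal B$ on $[0,s^*]$. Integrating the third bound in (10) now gives

$$2\|e\|V\ge\langle e,v(s^*)-v(0)\rangle\ge s^*-Lt^*\ge2\|e\|V+1,$$

which is impossible. Hence $t(s^*)-t(0)>t^*$. $\square$
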